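# A Short Convergence Proof for Regularized DeepIV

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the $L_2$ guarantee of Li, Lan, Syrgkanis, Wang and Uehara (2024) for Regularized DeepIV (RDIV), a two-stage estimator for nonparametric instrumental variable regression. The existing proof needs (1) a Hellinger rate for the first-stage maximum likelihood estimator; (2) a conversion of Hellinger error into operator error; (3) localized concentration for a loss containing the estimated operator. We avoid all three. We add the optimality conditions of the two stages to obtain one quadratic inequality, and apply Talagrand's inequality once. This gives the original bound $O(\delta_n^2/\alpha^2+\alpha^{\min\{\beta,2\}})$, with both stages fitted on the same sample. For source exponents $\beta\le1$, the hypotheses are exactly the original ones. For $\beta>1$, we assume that the hypothesis class contains the population Tikhonov solution. The original proof uses this condition without stating it, and we show that the theorem is false if it is dropped.

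## 1 Introduction

Instrumental variables (IV) make it possible to learn a structural relationship in the presence of unobserved confounding. In nonparametric IV regression (Newey and Powell, 2003), one observes a covariate $X$, an outcome $Y$ and an instrument $Z$, and seeks a function $h$ with
$$\mathbb E[Y-h(X)\mid Z]=0 .$$

Li et al. (2024) introduced RDIV for this problem by adding a Tikhonov penalty to DeepIV (Hartford et al., 2017). Their main result, Theorem 7, bounds its squared $L_2$ distance to the least-norm solution by $O(\delta_n^2/\alpha^2+\alpha^{\min\{\beta,2\}})$. Here $\delta_n$ is a critical radius, $\alpha$ is the penalty level, and $\beta$ is the exponent in a source condition.

A proof must deal with three difficulties. First, the log-likelihood is not Lipschitz, which is usually handled by passing to square-root densities. Second, the regression loss depends on the data through the estimated operator. Third, the population minimizer over a constrained class has no closed form.

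**Table 1.** Analyses of RDIV and related estimators. The last column shows whether the result, or the concentration lemma it cites, asks for $n\delta_n^2\gtrsim\log\log n$.

| | First stage enters through | Estimated operator is | $\log\log n$ |
|---|---|---|---|
| Li et al. (2024) | a Hellinger rate | treated as fixed | yes |
| Ghassami et al. (2025) | an operator-norm error | fitted on separate data | yes |
| Tan and Syrgkanis (2026) | a square-root likelihood class | fitted on separate data | yes |
| This paper | one Taylor inequality | removed pointwise | no |

We analyze the two stages together. Let $\hat g$ be the estimate of the conditional density $g_0$, let $\hat h$ be the final estimate, and let $\bar h$ be a comparator. In the variables
$$u=\alpha(\hat h-\bar h),\qquad v=\hat g/g_0-1,$$
the two optimality conditions imply that a certain quadratic $F(u,v)$ has nonpositive empirical mean. Its population mean is at least $(\|u\|^2+\|v\|^2)/4$, up to a bias term. One concentration bound then gives $\|u\|=O(\delta_n)$ up to bias, and dividing by $\alpha$ gives the theorem.

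Our contribution is a proof that (a) needs no convergence theorem for maximum likelihood, (b) needs no sample splitting, peeling or union bound, and (c) imports only Talagrand's inequality and the contraction principle. We also correct the statement. As printed, it fails for every $\beta>1$, so in that range we prove it with its implicit hypothesis restored.

## 2 Related Works

**Analyses of RDIV.** The estimator and the rates are due to Li et al. (2024), who build on Bennett et al. (2023). Measuring a comparator by its excess regularized risk is also their idea, from their model selection proof. Tan and Syrgkanis (2026) study adaptive tuning of RDIV and match the known rates for $\beta\le1$. They split the sample and assume critical radius bounds for several derived classes. Ghassami et al. (2025) analyze a debiased variant and explicitly require the population Tikhonov solutions to lie in the class. Constrained Tikhonov regularization has its own classical theory (Neubauer, 1987).

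**Proof techniques.** Our individual tools are standard. Replacing peeling by rescaling inside a star hull is explained by Bartlett et al. (2005), who credit earlier work of Mendelson. Absorbing fluctuations into a quadratic term is in the spirit of Liang et al. (2015). Strong concavity of the logarithm is used for bounded densities by, among others, Dalalyan and Sebbar (2017). The bias calculation is classical (Engl et al., 1996). A general treatment of nuisances fitted in sample is given by van der Laan (2026). What we add is the reduction of both stages of RDIV to a single quadratic inequality, and the counterexample.

## 3 Notations

Let $W=(X,Y,Z)$, and let $W_1,\dots,W_n$ be i.i.d. copies with empirical mean $\mathbb E_n$. If $f$ depends on the sample, then $\mathbb Ef$ and $\mathbb E[f\mid Z]$ integrate over a fresh $W$ with $f$ held fixed. We write $\|f\|=(\mathbb Ef^2)^{1/2}$ and $|f|_Z=\mathbb E[f^2\mid Z]^{1/2}$.

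For a class $\mathcal F$ and independent uniform signs $\epsilon_i$, put
$$\mathfrak R_n(\mathcal F)=\mathbb E_{W_{1:n},\epsilon}\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\epsilon_if(W_i)\Big|,\qquad \bar{\mathcal F}=\{\lambda(f-f'):f,f'\in\mathcal F,\ \lambda\in[0,1]\}.$$
A critical radius $\delta_{n,\mathcal F}$ is any $\delta>0$ with $\mathfrak R_n(\{f\in\bar{\mathcal F}:\|f\|\le\delta\})\le\delta^2$. Multiplying each function by $\delta_{n,\mathcal F}/r$ shows that
$$\mathfrak R_n(\{f\in\bar{\mathcal F}:\|f\|\le r\})\le r\,\delta_{n,\mathcal F}\qquad\text{for all }r\ge\delta_{n,\mathcal F}.\tag{1}$$
As usual, empirical optima are assumed to be attained and suprema to be measurable.

## 4 Problem Statement and Preliminaries

Let $g_0(x|z)$ be the conditional density of $X$ given $Z$ with respect to a measure $\mu$. Define $\mathcal T:L_2(X)\to L_2(Z)$ by $\mathcal Th=\mathbb E[h(X)\mid Z]$, and let $\mathcal T^*$ be its adjoint.

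**Assumption 1 (Solvability).** The equation $\mathcal Th=\mathbb E[Y\mid Z]$ has a solution. Its solution of least norm is denoted by $h_0$.

For $\alpha>0$, the regularized loss, its risk and the population Tikhonov solution are
$$\ell_h=(Y-\mathcal Th(Z))^2+\alpha h(X)^2,\qquad R(h)=\mathbb E\ell_h,\qquad h_\alpha=\operatorname*{argmin}_{h\in L_2(X)}R(h).$$

## 5 Regularized Deep IV

The estimator takes a class $\mathcal G$ of conditional densities, a class $\mathcal H$ of functions of $X$, and a penalty level $\alpha>0$.

**Algorithm 1 (RDIV; Li et al., 2024).**

1. Choose $\hat g\in\operatorname{argmax}_{g\in\mathcal G}\mathbb E_n[\log g(X|Z)]$, and set $\hat{\mathcal T}h(z)=\int h(x)\hat g(x|z)\,\mu(dx)$.
2. Return $\hat h\in\operatorname{argmin}_{h\in\mathcal H}\mathbb E_n[(Y-\hat{\mathcal T}h(Z))^2+\alpha h(X)^2]$.

Both steps use the same sample. Remark 10 covers independent samples.

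## 6 Finite Sample Guarantees

The following assumptions are those of Li et al. (2024). Neither class is required to be convex.

**Assumption 2 (Source condition).** $h_0=(\mathcal T^*\mathcal T)^{\beta/2}w_0$ for some $\beta\ge0$ and $w_0\in\mathcal H$.

**Assumption 3 (Realizability).** $h_0\in\mathcal H$ and $g_0\in\mathcal G$.

**Assumption 4 (Boundedness).** $g_0>C_0>0$ and $|Y|\le C_Y$. Every $h\in\mathcal H$ satisfies $|h|\le C_{\mathcal H}$, and every $g\in\mathcal G$ satisfies $g\le C_{\mathcal G}$.

Set
$$\delta_n=\max\{\delta_{n,\mathcal G},\delta_{n,\mathcal H}\},\qquad B=\max\{1,\,C_Y,\,C_{\mathcal H},\,C_{\mathcal G},\,1/C_0,\,C_{\mathcal G}/C_0\}.$$
Throughout, $O(\cdot)$ hides only a fixed polynomial in $B$.

**Theorem 5 ($L_2$ rate of RDIV).** *Let Assumptions 1–4 hold. Put $b=\min\{\beta,2\}$ if $\beta\le1$ or $h_\alpha\in\mathcal H$, and put $b=1$ otherwise. With probability at least $1-e^{-n\delta_n^2}$,*
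$$\|\hat h-h_0\|^2=O\big(\delta_n^2/\alpha^2+\alpha^{b}\big).$$
*For $\alpha=\delta_n^{2/(2+b)}$, the right side is $O(\delta_n^{2b/(2+b)})$.*

**Proof of the theorem.** We state three lemmas, proved in Appendix A, and combine them. Since $\|\hat h-h_0\|\le2B$, we may assume $\alpha\le1$. The first lemma is deterministic.

**Lemma 6 (Bias).** *We have*
$$\|h_\alpha-h_0\|^2\le B^2\alpha^{\min\{\beta,2\}},\qquad R(h_0)-R(h_\alpha)\le B^2\alpha^{1+\min\{\beta,1\}}.$$

Fix a nonrandom comparator $\bar h\in\mathcal H$, and let $\Delta=R(\bar h)-\inf_{\operatorname{conv}(\mathcal H)}R$ be its excess risk over the convex hull. Consider the star-shaped set of pairs
$$\mathcal S=\big\{\lambda\big(\alpha(h-\bar h),\ g/g_0-1\big):h\in\mathcal H,\ g\in\mathcal G,\ \lambda\in[0,1]\big\}.$$
It contains $\hat p=(\alpha(\hat h-\bar h),\ \hat g/g_0-1)$. For $p=(u,v)\in\mathcal S$, define $\|p\|^2=\|u\|^2+\|v\|^2$ and the following function of $W$:
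$$F(p)=\underbrace{\alpha(\ell_{\bar h+u/\alpha}-\ell_{\bar h})-\mathbb E\big[\tfrac14u^2+36B^2v^2\,\big|\,Z\big]}_{\text{second stage}}+\underbrace{37B^2(v^2-2B^2v)}_{\text{first stage}}.\tag{2}$$
The conditional expectation pays for replacing $\hat{\mathcal T}$ by $\mathcal T$. The first stage is given enough weight to cover the $v^2$ part of that cost.

**Lemma 7 (Joint basic inequality).** *For every sample, $\mathbb E_nF(\hat p)\le0$ and $\mathbb EF(\hat p)\ge\frac14\|\hat p\|^2-2\alpha\Delta$.*

Because $F$ is quadratic in $p$, its fluctuations on one ball control its fluctuations everywhere.

**Lemma 8 (Uniform deviation).** *There is a nonrandom $r=O(\delta_n)$ such that, with probability at least $1-e^{-n\delta_n^2}$,*
$$(\mathbb E-\mathbb E_n)F(p)\le\tfrac18(r^2+\|p\|^2)\qquad\text{for all }p\in\mathcal S.$$

On this event, Lemma 7 gives $\frac14\|\hat p\|^2-2\alpha\Delta\le\frac18(r^2+\|\hat p\|^2)$. Since $\alpha\|\hat h-\bar h\|\le\|\hat p\|$, we obtain
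$$\|\hat h-\bar h\|^2\le\frac{r^2}{\alpha^2}+\frac{16\Delta}{\alpha}.\tag{3}$$
If $h_\alpha\in\mathcal H$, take $\bar h=h_\alpha$. Then $\Delta=0$, and the first bound of Lemma 6 and the triangle inequality finish the proof. Otherwise take $\bar h=h_0$. Then $\Delta\le R(h_0)-R(h_\alpha)$, and the second bound finishes it. ∎

**Remark 9 (The condition $h_\alpha\in\mathcal H$).** Li et al. (2024) define $h_*$ as the minimizer of $R$ over $\mathcal H$. They bound its bias by a lemma of Bennett et al. (2023) whose bound is that of the unconstrained Tikhonov solution. This identifies $h_*$ with $h_\alpha$, which is exactly the condition $h_\alpha\in\mathcal H$. For convex $\mathcal H$, taking $\bar h=h_*$ in (3) also recovers their intermediate bound $\|\hat h-h_*\|^2=O(\delta_n^2/\alpha^2)$, with no such condition.

**Remark 10 (Independent samples).** Suppose $\hat g$ is fitted on an independent sample $W_1',\dots,W_n'$. Regard $(W_i,W_i')$ as one observation and evaluate the first-stage term of (2) at $W'$. The proof is otherwise unchanged.

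## 7 Misspecified Setting

We next examine what happens when $\mathcal H$ contains $h_0$ but misses $h_\alpha$. For $\beta>1$, Theorem 5 then has the bias term $\alpha$. This term cannot be improved.

Let $X$ and $Z$ be independent and uniform on $[0,1]$. Let $Y=1$ and $\mathcal G=\{g_0\}$, where $g_0=1$. Then $\hat{\mathcal T}h=\mathcal Th=\mathbb Eh$ and $h_0=1$, and the source condition holds for every $\beta$ with $w_0=1$. Let $\phi$ equal $-1$ on $[0,\frac12)$ and $1$ on $[\frac12,1]$.

**Proposition 11 (Counterexample).** *Let $0<\alpha\le1$. Both classes below satisfy Assumptions 1–4 with $B\le3$, and any $\delta_n\ge\sqrt{2/n}$ is a critical radius.*

1. *For the fixed class $\mathcal H=\{1-t^2+t\phi:|t|\le1\}$, every sample gives $\|\hat h-h_0\|^2\ge\alpha/4$.*
2. *For the convex class $\mathcal H=\{1+t(\phi-\sqrt\alpha):|t|\le1\}$, we have $\|\hat h-h_0\|^2\ge\alpha/64$ with probability at least $1-4/(n\alpha)$.*

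The proof is in Appendix B. To see the consequence, take $\beta>1$, $\delta_n=n^{-1/3}$ and $\alpha=\delta_n^{2/(2+\min\{\beta,2\})}$. Read literally, Theorem 7 of Li et al. (2024) would give a squared error of $O(\alpha^{\min\{\beta,2\}})=o(\alpha)$ with probability tending to one. Part 1 contradicts this, and part 2 shows that assuming convexity does not repair the statement.

## 8 Conclusion

The two stages of RDIV can be analyzed as one quadratic problem in the variables $\alpha(h-\bar h)$ and $g/g_0-1$. The convergence theorem then follows from a deterministic inequality and one application of Talagrand's inequality. Realizability of $h_0$ gives the bias exponent $\min\{\beta,1\}$, and in general no exponent above one. Realizability of the Tikhonov solution gives $\min\{\beta,2\}$.

## References

P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

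A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793, 2023.

A. S. Dalalyan and M. Sebbar. Optimal Kullback–Leibler aggregation in mixture density estimation by maximum likelihood. arXiv:1701.05009, 2017.

H. W. Engl, M. Hanke and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

A. Ghassami, J. M. Robins and A. Rotnitzky. Debiased ill-posed regression. arXiv:2505.20787, 2025.

J. Hartford, G. Lewis, K. Leyton-Brown and M. Taddy. Deep IV: A flexible approach for counterfactual prediction. *ICML*, 2017.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Z. Li, H. Lan, V. Syrgkanis, M. Wang and M. Uehara. Regularized DeepIV with model selection. arXiv:2403.04236, 2024.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

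A. Neubauer. Finite-dimensional approximation of constrained Tikhonov-regularized solutions of ill-posed linear operator equations. *Mathematics of Computation*, 48:565–583, 1987.

W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 71(5):1565–1578, 2003.

J. Tan and V. Syrgkanis. Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337, 2026.

L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

## Appendix A. Proofs of Lemmas 6, 7 and 8

**Proof of Lemma 6.** The operator $A=\mathcal T^*\mathcal T$ has spectrum in $[0,1]$. Up to an additive constant, $R(h)=\|\mathcal T(h-h_0)\|^2+\alpha\|h\|^2$. Completing the square gives
$$h_0-h_\alpha=\alpha(A+\alpha)^{-1}A^{\beta/2}w_0,\qquad R(h_0)-R(h_\alpha)=\alpha\big\langle w_0,\ \alpha(A+\alpha)^{-1}A^\beta w_0\big\rangle.$$
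For $t\in[0,1]$ and $s\ge0$, we have $\alpha t^s/(t+\alpha)\le\alpha^{\min\{s,1\}}$. Indeed, $t^s\alpha^{1-s}\le t+\alpha$ when $s\le1$, and $t^s\le t$ when $s\ge1$. Apply this with $s=\beta/2$ and $s=\beta$, and use $\|w_0\|\le B$. ∎

**Proof of Lemma 7.** Write $\hat p=(u,v)$.

*First stage.* On $(0,B]$, the second derivative of the logarithm is at most $-1/B^2$. Since $1+v=\hat g/g_0\le B$, the optimality of $\hat g$ and Taylor's theorem give
$$0\le\mathbb E_n\log(1+v)\le\mathbb E_n\Big[v-\frac{v^2}{2B^2}\Big].$$
So the first-stage term of (2) has nonpositive empirical mean.

*Second stage.* With $s=\hat h+\bar h$, the optimality of $\hat h$ reads
$$\mathbb E_n\big[\hat{\mathcal T}u\,(\hat{\mathcal T}s-2Y)+\alpha us\big]\le0.$$
With $\mathcal T$ in place of $\hat{\mathcal T}$, the integrand would be $\alpha(\ell_{\hat h}-\ell_{\bar h})$. The difference between the two integrands is
$$(\hat{\mathcal T}-\mathcal T)u\cdot(\hat{\mathcal T}s-2Y)+\mathcal Tu\cdot(\hat{\mathcal T}-\mathcal T)s.$$
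Now $(\hat{\mathcal T}-\mathcal T)f=\mathbb E[vf\mid Z]$, $|s|\le2B$ and $|\hat{\mathcal T}s-2Y|\le4B$. By conditional Cauchy–Schwarz, the difference is pointwise bounded in absolute value by
$$6B\,|u|_Z|v|_Z\le\tfrac14|u|_Z^2+36B^2|v|_Z^2.$$
So the second-stage term of (2) also has nonpositive empirical mean, and $\mathbb E_nF(\hat p)\le0$.

*Population mean.* The parallelogram law and the definition of $\Delta$ give
$$\tfrac\alpha2\|\hat h-\bar h\|^2\le R(\hat h)+R(\bar h)-2R(s/2)\le R(\hat h)-R(\bar h)+2\Delta.$$
Also $\mathbb Ev=0$, because $\hat g(\cdot|z)$ integrates to one. Therefore
$$\mathbb EF(\hat p)=\alpha\big(R(\hat h)-R(\bar h)\big)-\tfrac14\|u\|^2+B^2\|v\|^2\ge\tfrac14\|\hat p\|^2-2\alpha\Delta.\qquad∎$$

**Proof of Lemma 8.** Expanding (2) gives $F=L+Q$, where
$$\begin{aligned}
L(p)&=2(\mathcal T\bar h-Y)\mathcal Tu+2\alpha\bar hu-74B^4v,\\
Q(p)&=(\mathcal Tu)^2/\alpha+u^2+37B^2v^2-\mathbb E\big[\tfrac14u^2+36B^2v^2\,\big|\,Z\big]
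\end{aligned}$$
are homogeneous in $p$ of degrees one and two. On $\mathcal S$ we have $|u|,|\mathcal Tu|\le2B\alpha$ and $|v|\le B$.

For $r\ge\delta_n$, let $\mathcal S_r=\{p\in\mathcal S:\|p\|\le r\}$. Call a family $\{f_p:p\in\mathcal S_r\}$ *small* if
$$\sup_p\|f_p\|_\infty=O(1),\qquad\sup_p\|f_p\|=O(r),\qquad\mathfrak R_n(\{f_p\})=O(r\delta_n).$$
We have $u\in\bar{\mathcal H}$, since $\alpha\le1$. We also have $g_0v\in\bar{\mathcal G}$ and $\|g_0v\|\le Br$. By (1), the families $u$ and $g_0v$ are small. Three operations preserve smallness:

- adding two families, by the triangle inequality;
- replacing $f$ by $\mathbb E[f\mid Z]$, by Jensen's inequality (for $\mathfrak R_n$, condition on all the $Z_i$ and $\epsilon_i$);
- replacing $f$ by $\varphi(W,f(W))$, where $\varphi(W,\cdot)$ vanishes at zero and is $O(1)$-Lipschitz on an interval containing zero and all values of the family, by Lemma 13 applied conditionally on the sample.

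The third operation covers multiplication by the fixed bounded functions $1/g_0$, $\bar h$ and $\mathcal T\bar h-Y$, and the squares $u^2$ and $v^2$. It also covers $(\mathcal Tu)^2/\alpha$, because $x\mapsto x^2/\alpha$ is $4B$-Lipschitz on $[-2B\alpha,2B\alpha]$. Hence $L$ and $Q$ are small.

Apply Lemma 12 to the union of these two families, with $x=n\delta_n^2$. With probability at least $1-e^{-n\delta_n^2}$,
$$(\mathbb E-\mathbb E_n)L(p)\le Cr\delta_n\quad\text{and}\quad(\mathbb E-\mathbb E_n)Q(p)\le Cr\delta_n\qquad\text{for all }p\in\mathcal S_r.$$
Here $1\le C=O(1)$ does not depend on $r$. Choose $r=16C\delta_n$, so that both bounds equal $r^2/16$.

For any $p\in\mathcal S$, let $t=\max\{1,\|p\|/r\}$. Then $p/t\in\mathcal S_r$ and $F(p)=tL(p/t)+t^2Q(p/t)$. Thus
$$(\mathbb E-\mathbb E_n)F(p)\le\frac{(t+t^2)r^2}{16}\le\frac{t^2r^2}{8}\le\frac{r^2+\|p\|^2}{8}.\qquad∎$$

## Appendix B. Proof of Proposition 11

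Both classes contain $h_0=w_0=1$ and are bounded by $3$, and we may take $C_0=\frac12$. They lie in the span of the orthonormal pair $\{1,\phi\}$. By Cauchy–Schwarz, the ball of radius $\delta$ in this span has Rademacher complexity at most $\delta\sqrt{2/n}$. This proves the claim about $\delta_n$. Let $m=\mathbb E_n\phi$, and let $\hat t$ be the parameter of $\hat h$.

*Part 1.* The second-stage objective is
$$\alpha+(1+\alpha)t^4-\alpha t^2+2\alpha mt(1-t^2).$$
Optimizing over the sign of $t$ shows that $|\hat t|$ minimizes
$$J(s)=(1+\alpha)s^4-\alpha s^2-2\alpha|m|s(1-s^2)$$
on $[0,1]$. For $0<s<\sqrt\alpha/2$,
$$J'(s)=2s\big(2(1+\alpha)s^2-\alpha\big)-2\alpha|m|(1-3s^2)<0.$$
Hence $\|\hat h-h_0\|^2=\hat t^4+\hat t^2\ge\alpha/4$.

*Part 2.* The objective is
$$\alpha\big[1-2(\sqrt\alpha-m)t+(2+\alpha-2m\sqrt\alpha)t^2\big].$$
By Chebyshev's inequality, $|m|\le\sqrt\alpha/2$ with probability at least $1-4/(n\alpha)$. On that event,
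$$\hat t=\frac{\sqrt\alpha-m}{2+\alpha-2m\sqrt\alpha}\in\Big[\frac{\sqrt\alpha}8,\ \frac34\Big],$$
so $\|\hat h-h_0\|^2=(1+\alpha)\hat t^2\ge\alpha/64$. ∎

## Appendix C. Auxiliary Lemmas

The following two general inequalities are used without proof.

**Lemma 12 (Talagrand's inequality; Bartlett et al., 2005, Theorem 2.1).** *Suppose every $f\in\mathcal F$ satisfies $\|f\|_\infty\le M$ and $\|f\|\le\sigma$. For each $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{f\in\mathcal F}(\mathbb E-\mathbb E_n)f\le4\,\mathfrak R_n(\mathcal F)+\sigma\sqrt{\frac{2x}n}+\frac{8Mx}{3n}.$$

**Lemma 13 (Contraction; Ledoux and Talagrand, 1991, Theorem 4.12).** *Let $I$ be a bounded interval containing $0$. Let $\varphi_1,\dots,\varphi_n:I\to\mathbb R$ be $K$-Lipschitz with $\varphi_i(0)=0$. For every $D\subset I^n$,*
$$\mathbb E_\epsilon\sup_{a\in D}\Big|\sum_{i=1}^n\epsilon_i\varphi_i(a_i)\Big|\le2K\,\mathbb E_\epsilon\sup_{a\in D}\Big|\sum_{i=1}^n\epsilon_ia_i\Big|.$$
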